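# The Information Ratio of Thompson Sampling for Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling when an action $a$ yields a binary reward with mean $f(\langle a,\theta\rangle)$, where $f$ is a continuous, strictly increasing link and $a,\theta$ lie in the $d$-dimensional unit ball. Dong and Van Roy (2018) conjectured that the information ratio is at most $d/2$ for the logistic link, and suggested that every link admits a bound depending only on $d$ and $f$. We prove that such a bound exists *if and only if $f$ is a polynomial*. For every other link the ratio is unbounded in dimension three. For the logistic link, at any fixed slope, it is unbounded in dimension two. The situation changes when actions and parameters are perfectly aligned. There we characterize the links whose ratio is polynomial in $d$, and for symmetric links we determine its growth, up to constants, from a one-dimensional modulus of $f$. It is $O(d)$ for the logistic and probit links at all slopes, and of order $d^p$ for the odd power of order $p\ge1$.

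## 1 Introduction

This paper concerns generalized linear bandits with binary rewards. An agent repeatedly chooses an action $A_t\in\mathcal A$ and is rewarded with probability $f(\langle A_t,\Theta\rangle)$, where the link $f$ is known and the parameter $\Theta\in\mathcal O$ is not. The main example is the logistic link $\phi_\beta(x)=e^{\beta x}/(1+e^{\beta x})$. Both optimistic algorithms (Filippi et al., 2010; Faury et al., 2020) and Thompson Sampling (Dong et al., 2019; Perneczky et al., 2026) have been analyzed in this model.

Russo and Van Roy (2016) analyze Thompson Sampling (TS) through the *information ratio*, which compares the squared regret of one step with the information gained about the optimal action. For linear rewards it is at most $d/2$. Dong and Van Roy (2018, Conjecture 1) conjectured the same bound for a compressed version of the ratio under the logistic link. More generally, they asked whether every link admits a bound depending only on the link and on $d$.

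Later work concentrated on the slope $\beta$. Dong et al. (2019) introduced an alignment constant $\alpha$ and a fragility dimension $\eta$. Their hard instances exclude a bound of $d/2$ holding for all slopes at once, but they need large $\beta$ and leave the question for a fixed link open. Gouverneur et al. (2024) state the bound $\frac92d\alpha^{-2}$ and ask which other links allow a similar analysis. Both papers duplicate actions so that the optimal action determines the parameter. They therefore measure information about $\Theta$, as in the lifted ratio of Neu et al. (2022). Beyond the logistic link, polynomial bounds for TS are known for convex ridge losses (Bakhtiari et al., 2025; Li, 2026), and Rajaraman et al. (2024) bound the burn-in cost of monotone links when the action space is the whole ball.

| Reference | Link | Information ratio | Note |
|---|---|---|---|
| Russo and Van Roy (2016) | linear | $\le d/2$ | |
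| Dong and Van Roy (2018) | logistic | $\le d/2$ | conjectured |
| Dong et al. (2019) | logistic | $\le100\max(d,\eta)\alpha^{-2}$ | as stated, lifted ratio |
| Gouverneur et al. (2024) | logistic | $\le\frac92d\alpha^{-2}$ | as stated, lifted ratio |
| *This paper* | any non-polynomial | unbounded | fixed link, $d=3$ |
| *This paper* | any symmetric | governed by $\Lambda(d)$ | $\alpha=1$, upper and lower bounds |

*Table 1: Results on the TS information ratio. The function $\Lambda$ is given in Definition 4.*

We answer both questions. Our contributions are the following.

- We prove that the information ratio is bounded in terms of $d$ and $f$ exactly when $f$ is a polynomial. Hence the conjecture of Dong and Van Roy fails at every slope, even with $d/2$ replaced by an arbitrary function of $d$ and $\beta$.
- We show that the failure is not confined to problems with tiny regret. For every non-polynomial link the ratio exceeds any given power of $d$ on problems with constant instant regret. This gives a regret lower bound for all policies when the parameter is redrawn in each round, although the optimal action never changes.
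- For $\alpha=1$, we characterize the links with polynomial information ratio, and we find its order for all such symmetric links. An example with ratio $\Omega(d^{4/3})$ shows that symmetry matters.

Sections 2 and 3 fix the setting. Section 4 states the results, Section 5 contains the two main arguments, and Section 6 lists open questions. The remaining proofs are in the appendix.

## 2 Problem Setup

A *link* is a continuous, strictly increasing function $f:[-1,1]\to[0,1]$. It is *symmetric* if $f(t)+f(-t)=2f(0)$ for all $t$. The action space $\mathcal A$ and the parameter space $\mathcal O$ are compact subsets of the Euclidean unit ball $\mathbf B_d$. The parameter $\Theta$ is drawn from a known prior on $\mathcal O$. At time $t$ the agent chooses $A_t$ from the history $H^t=(A_1,R_1,\dots,A_{t-1},R_{t-1})$ and observes $R_t\sim\mathrm{Bern}(f(\langle A_t,\Theta\rangle))$.

The optimal action $A^\star$ maximizes $\langle a,\Theta\rangle$ over $\mathcal A$, with ties broken by a fixed measurable rule. The expected regret is
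$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t=1}^T\big(f(\langle A^\star,\Theta\rangle)-f(\langle A_t,\Theta\rangle)\big).$$

The *minimax alignment constant* is $\alpha=\min_{\theta\in\mathcal O}\max_{a\in\mathcal A}\langle a,\theta\rangle$. We call a problem *aligned* if $\alpha=1$. Equivalently, $\mathcal O$ consists of unit vectors and $\mathcal O\subseteq\mathcal A$. In an aligned problem $A^\star=\Theta$.

## 3 Thompson Sampling and the Information Ratio

TS (Thompson, 1933) draws $A_t$ from the posterior law of $A^\star$. Its information ratio is
$$\Gamma_t=\frac{\mathbb E_t[f(\langle A^\star,\Theta\rangle)-f(\langle A_t,\Theta\rangle)]^2}{\mathrm I_t(A^\star;A_t,R_t)},$$
where the subscript denotes conditioning on $H^t$, and $0/0=0$.

Every posterior is also a possible prior, so worst-case bounds only concern the first step. We write $\Gamma^{\rm all}(d)$ for the supremum of $\Gamma_1$ over all problems in dimension $d$ with link $f$, and $\Gamma^{\rm al}(d)$ for the supremum over aligned problems. Both are nondecreasing in $d$.

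Let $\hat A$ be an independent copy of $A^\star$, and put
$$g(a,b)=\mathbb E[f(\langle b,\Theta\rangle)\mid A^\star=a],\qquad \bar g(b)=\mathbb E\,f(\langle b,\Theta\rangle).$$
Then $\Gamma_1=\Delta^2/\mathrm I$, where
$$\Delta=\mathbb E[g(A^\star,A^\star)-g(A^\star,\hat A)],\qquad \mathrm I=\mathbb E\,\mathrm{kl}\big(g(A^\star,\hat A)\,\|\,\bar g(\hat A)\big).$$
The Bernoulli divergence satisfies $2(p-q)^2\le\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$. Replacing $\bar g$ by any function $u:\mathcal A\to(0,1)$ can only increase the expected divergence. Therefore
$$2\,\mathbb E\big[(g(A^\star,\hat A)-\bar g(\hat A))^2\big]\le \mathrm I\le\mathbb E\left[\frac{(g(A^\star,\hat A)-u(\hat A))^2}{u(\hat A)(1-u(\hat A))}\right].\tag{1}$$

## 4 Main Results

We begin with general action and parameter spaces.

**Theorem 1.** *Let $f$ be a link.*

*(a) If $f$ is a polynomial of degree $k$, then $\Gamma^{\rm all}(d)\le\frac12\binom{d+k}{k}$ for all $d$.*

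*(b) Otherwise $\Gamma^{\rm all}(3)=\infty$. More precisely, if $f$ is not a polynomial on an open interval $J$, then $\Gamma_1$ is unbounded over finite problems in dimension three whose inner products $\langle a,\theta\rangle$ all lie in $J$.*

*(c) If $f$ is smooth near $0$, with $f'(0)>0$ and infinitely many nonzero derivatives at $0$, then $\Gamma^{\rm all}(2)=\infty$.*

Part (a) is the linear bound of Russo and Van Roy applied to monomial features. The theorem says that this reduction already covers every link for which a bound exists.

**Corollary 2.** *Fix any $\beta>0$ and let $f=\phi_\beta$. The information ratio and the one-step compressed ratio of Dong and Van Roy are both unbounded in dimension two. For every $\alpha_0<1$, they are unbounded in dimension three over problems with $\alpha\ge\alpha_0$ and no negative inner products.*

*Proof.* The logistic link is analytic and not a polynomial. Apply (c), and apply (b) with $J=(\max(\alpha_0,0),1)$. Appendix D shows that the two ratios coincide on these problems. ∎

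Since no inner product is negative in the second statement, the obstruction is unrelated to fragility. The problems in Theorem 1 have very small instant regret. The next theorem keeps it constant and lets the dimension grow.

**Theorem 3.** *Let $f$ be a non-polynomial link and let $p>0$. There is $\varepsilon>0$ such that, for all large $d$, there are a finite set $\mathcal A\subset\mathbf B_d$ and laws $(\nu_a)_{a\in\mathcal A}$ on $\mathbf B_d$ with the following properties. The action $a$ is the unique optimal action for every parameter in the support of $\nu_a$, and when $A^\star$ is uniform on $\mathcal A$:*

*(a) if $\Theta\sim\nu_{A^\star}$, then $\Delta\ge\varepsilon$ and $\Gamma_1\ge d^p$;*

*(b) if the parameter is redrawn independently from $\nu_{A^\star}$ in each round, then every policy has expected regret at least $\varepsilon T$ for all $T\le d^p$.*

Part (b) describes users who have different parameters but agree on the best action. It excludes any guarantee of the form $\mathrm{poly}(d)\,T^{1-c}$ for such users, and hence for adversarial parameters. For a link of degree $k$, in contrast, Theorem 1(a) applies at every step of this model. The chain rule then bounds the regret of TS by $\big(\frac12\binom{d+k}{k}T\log|\mathcal A|\big)^{1/2}$.

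We now turn to aligned problems, where far more links have a polynomial ratio. As in Gouverneur et al. (2024), let
$$\psi(s)=f(1)-f(1-s),\qquad s\in[0,2].$$
The regret of action $a$ under parameter $\theta$ is then $\psi(1-\langle a,\theta\rangle)$.

**Definition 4.** The *growth modulus* of $f$ is
$$m(w)=\inf_{0<s\le1}\frac{\psi(s)-\psi((1-w)s)}{\psi(s)},\qquad w\in[0,1].$$
We set $\Lambda(d)=\max\{d,\ m(d^{-1/2})^{-2}\}\in[d,\infty]$.

Thus $m(w)$ is the smallest fraction of regret removed by shrinking the squared distance to the optimum by a fraction $w$. It is nondecreasing and depends only on the values of $f$ on $[0,1]$.

**Theorem 5.** *Let $f$ be a link, let $d\ge2$, and put $v=\min_{t\in[0,1]}f(t)(1-f(t))$.*

*(a) If $f$ is symmetric, then $\Gamma^{\rm al}(d)\le48\,\Lambda(1024d)$.*

*(b) For every link, $\Gamma^{\rm al}(d)\le32\,d\,m(1/(8d))^{-2}$.*

*(c) For every link, every integer $k\ge1$ and every $d\ge80$,*
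$$\Gamma^{\rm al}(17k^2d)\ge\frac v9\min\{\Lambda(d),d^k\}.$$

When $\Lambda$ grows polynomially and $v>0$, (a) and (c) match up to constant factors in the value and in the dimension. This gives a classification.

**Corollary 6.** *Let $f$ be a link with $f(1)<1$.*

*(a) $\Gamma^{\rm al}$ is bounded by a polynomial in $d$ if and only if $m(w)\ge cw^C$ on $[0,1]$ for some $c,C>0$.*

*(b) If $f$ is symmetric and $p\ge1$, then $\Gamma^{\rm al}(d)=O(d^p)$ if and only if $m(w)\ge cw^p$ on $[0,1]$ for some $c>0$.*

*Proof.* Sufficiency follows from Theorem 5(b) and 5(a), respectively. Conversely, suppose $\Gamma^{\rm al}(d)=O(d^p)$. Since $v>0$, Theorem 5(c) with $k>p$ gives $m(d^{-1/2})\ge c\,d^{-p/2}$ for all large $d$. As $m$ is nondecreasing, $m(w)\ge c'w^p$ on $[0,1]$. ∎

If $f$ is concave on $[0,1]$, then $\psi$ is convex there and $m(w)\ge w$. Hence all symmetric links that are concave on $[0,1]$ satisfy $\Gamma^{\rm al}(d)\le Cd$ with one absolute constant. This covers the logistic and probit links at every slope.

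For $f(t)=\frac12+\frac14\mathrm{sign}(t)|t|^p$ with $p\ge1$, we have $m(w)=w^p$, so $\Gamma^{\rm al}(d)$ is of order $d^p$. Indeed, $s=1$ gives $m(w)\le w^p$. With $t=1-s$, the reverse inequality reads $(w^p+(1-w^p)t^p)^{1/p}\le w+(1-w)t$. It holds because the left side is convex in $t$ and the two sides agree at $t=0,1$.

The same quantity controls the regret.

**Corollary 7.** *If $f$ is symmetric and $L$-Lipschitz, then on every aligned problem TS satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le\sqrt{48\,\Lambda(1024d)\,T\,\big(d\log(1+16LT)+1\big)}.$$
*Conversely, for any link let $\Lambda_k=\min\{\Lambda(d),d^k\}$, and suppose $d\ge80$ and $v\Lambda_k\ge320$. There are an aligned problem in dimension $17k^2d$ and a horizon $T$ for which every policy has expected regret at least $\frac1{51}\sqrt{v\Lambda_kT}$.*

*Proof.* The Cauchy–Schwarz inequality and the chain rule bound the regret by $\sqrt{\Gamma^{\rm al}(d)\,T\,\mathrm I(\Theta;H^{T+1})}$ (Russo and Van Roy, 2016). We bound the information by the covering argument of Yang and Barron (1999).

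Let $\epsilon=1/(8T)$ and take an $(\epsilon/L)$-net of $\mathcal O$ with at most $(1+16LT)^d$ points. Attach to each net point $\theta'$ the model with mean rewards $(1-2\epsilon)f(\langle a,\theta'\rangle)+\epsilon$. The means of every true model are within $2\epsilon$ of those of one net model, so the divergence per round is at most $4\epsilon^2/(\epsilon(1-\epsilon))\le1/T$. Comparing with the uniform mixture of the net models gives $\mathrm I(\Theta;H^{T+1})\le d\log(1+16LT)+1$. The converse is proved in Appendix C. ∎

**Remark 8.** Symmetry cannot be dropped from Theorem 5(a). The link equal to $\frac12+\frac t4$ for $t\ge0$ and $\frac12-\frac{t^2}4$ for $t<0$ has $\Lambda(d)=d$, but $\Gamma^{\rm al}(d)=\Omega(d^{4/3})$. The proof is in Appendix C.

## 5 Analysis

Section 5.1 proves Theorem 1. Sections 5.2 and 5.3 prove the upper bounds in Theorem 5. We use two forms of a standard inequality (Russo and Van Roy, 2016, Fact 10; Dong et al., 2019, Lemma 16):
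$$\mathrm{tr}(M)^2\le\mathrm{rank}(M)\,\|M\|_F^2,\qquad(\mathbb E\langle U,V\rangle)^2\le D\,\mathbb E\langle U,V'\rangle^2.\tag{2}$$
Here $M$ is a square matrix, $U$ and $V$ are bounded random vectors in $\mathbb R^D$, and $V'$ is a copy of $V$ independent of $U$.

### 5.1 Hiding the optimal action

The idea is to leave a scale factor of the parameter uncertain once the optimal action is known. For a non-polynomial link, the law of this factor can be tuned to match the mean rewards of arbitrarily many actions. Such moment matching is a classical lower-bound device (Lepski et al., 1999). Foster et al. (2022) relate information ratios to mixtures of models in general. Here each mixture must also be supported on parameters that share one optimal action.

We need two elementary lemmata, proved in Appendix A.

**Lemma 9.** *Suppose $f$ is not a polynomial on an open interval $J$, and let $n\ge1$. There is a random variable $B$, supported on a compact subset of $J$, such that $F(z)=\mathbb Ef(B+z)$ is smooth near $0$ and $F^{(j)}(0)\ne0$ for $1\le j\le n$.*

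**Lemma 10.** *Let $K$ be compact, let $\Phi_0:K\to\mathbb R^n$ be continuous, and let $u$ be an interior point of $\mathrm{conv}\,\Phi_0(K)$. Then $u\in\mathrm{conv}\,\Phi(K)$ for every continuous $\Phi$ that is uniformly close enough to $\Phi_0$.*

*Proof of Theorem 1(a).* Write $f(\langle a,\theta\rangle)=\langle V(a),W(\theta)\rangle$, where $V(a)$ lists the $D=\binom{d+k}k$ monomials of degree at most $k$. Put $U=\mathbb E[W(\Theta)\mid A^\star]-\mathbb EW(\Theta)$. Then $\Delta=\mathbb E\langle U,V(A^\star)\rangle$, and (1) gives $\mathrm I\ge2\,\mathbb E\langle U,V(\hat A)\rangle^2$. Now apply (2). ∎

*Proof of Theorem 1(b) and (c).* We first prove (b). The link is non-polynomial on some open interval whose closure lies in $J$, and we replace $J$ by that interval. Then $f(1-f)\ge v_J$ on $J$ for some $v_J>0$. Fix $N\ge3$, and take $B$ and $F$ from Lemma 9 with $n=N$. Since $F$ is increasing, $F'(0)>0$.

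**Step 1: the geometry.** Choose $\kappa$ with $\sup|B|<\kappa<1$. For small $x,y>0$ and $\lambda\in K=[\lambda_0,2\lambda_0]$, let
$$a(x)=(\kappa,\ x^2,\ x^3),\qquad\theta(y,\lambda)=(B/\kappa,\ 3\lambda y,\ -2\lambda).$$
Then $\langle a(x),\theta(y,\lambda)\rangle=B+\lambda P(x,y)$, where
$$P(x,y)=3yx^2-2x^3=y^3-(x-y)^2(2x+y).$$
For all $B$ and $\lambda$, this inner product is uniquely maximized over $x>0$ at $x=y$.

Fix $\lambda_0$ small and restrict $x,y$ to a small interval $(0,x_0]$. Then all these vectors lie in $\mathbf B_3$ and all inner products lie in $J$. We may also assume that $\frac12F'(0)\le F'\le2F'(0)$ on an interval containing every argument of $F$ below.

**Step 2: matching mean rewards.** Let $\mu_0$ be uniform on $K$. We choose numbers $x_1>\dots>x_N>0$ and laws $\mu_1,\dots,\mu_N$ on $K$. Write
$$u_j=\int F(-2\lambda x_j^3)\,d\mu_0(\lambda),\qquad g_{ij}=\int F(\lambda P(x_j,x_i))\,d\mu_i(\lambda).$$
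For each $i$ we require that:

1. $x_i\le x_{i-1}/(64N^2)$;
2. $g_{ij}=u_j$ for all $j<i$;
3. the constant $1$ and the functions $\lambda\mapsto F(-2\lambda x_j^3)$, $j\le i$, are linearly independent on $K$.

Suppose the choices before $i$ have been made. If $i\ge2$, let $\Phi_y(\lambda)=(F(\lambda P(x_j,y)))_{j<i}$. The vector $(u_j)_{j<i}$ is the mean of $\Phi_0$ under $\mu_0$. Since $\mu_0$ has full support, a supporting hyperplane at this mean would contain all of $\Phi_0(K)$, contradicting property 3 at stage $i-1$. So the mean is interior to $\mathrm{conv}\,\Phi_0(K)$. As $\Phi_y\to\Phi_0$ uniformly when $y\to0$, Lemma 10 gives a law $\mu_i$ with property 2 for every sufficiently small $x_i$. For $i=1$, take $\mu_1=\mu_0$.

It remains to find arbitrarily small $x_i$ with property 3. Let $W$ be the span of $1$ and the earlier functions, so $\dim W=i\le N$. If no such choice existed, $\lambda\mapsto F(-\lambda z)$ would lie in $W$ for all small $z\ge0$. Differentiating at $z=0$ would put $\lambda^j$ in $W$ whenever $F^{(j)}(0)\neq0$. Together with the constant, this gives at least $N+1$ independent functions in $W$, a contradiction.

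**Step 3: the remaining entries.** Let $\omega_i=g_{ii}-u_i$. Since $P(x_i,x_i)=x_i^3$, the bounds on $F'$ give
$$\omega_i\ge\tfrac32F'(0)\lambda_0x_i^3,\qquad0\le g_{ij}-u_j\le12F'(0)\lambda_0x_ix_j^2\quad(j>i).$$
Hence $|g_{ij}-u_j|\le8\sqrt{x_j/x_i}\,\sqrt{\omega_i\omega_j}$ for $j>i$. By properties 1 and 2,
$$|g_{ij}-u_j|\le\sqrt{\omega_i\omega_j}/N\qquad\text{for all }i\ne j.\tag{3}$$

**Step 4: the prior.** Let $\mathcal A=\{a(x_1),\dots,a(x_N)\}$ and $\pi_i=c/\omega_i$, where $c$ makes the weights sum to one. Draw $i\sim\pi$, then draw $\lambda\sim\mu_i$ and $B$ independently, and set $\Theta=\theta(x_i,\lambda)$. By Step 1, $A^\star=a(x_i)$ and $g(a(x_i),a(x_j))=g_{ij}$. By Carathéodory's theorem, we can make each conditional law of $\Theta$ finitely supported without changing any $g_{ij}$.

Using (3) and $(\sum_i\sqrt{\pi_i})^2\le N$, we get
$$\Delta=\sum_i\pi_i(1-\pi_i)\omega_i-\sum_{i\ne j}\pi_i\pi_j(g_{ij}-u_j)\ge c(N-1)-c.$$
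From (1) and (3),
$$\mathrm I\le\frac1{v_J}\Big(\sum_i\pi_i^2\omega_i^2+\sum_{i\ne j}\frac{\pi_i\pi_j\omega_i\omega_j}{N^2}\Big)\le\frac{c^2(N+1)}{v_J}.$$
Thus $\Gamma_1\ge v_J(N-2)^2/(N+1)$. Since $v_J$ does not depend on $N$, this proves (b).

For (c), take $B=0$, $F=f$ and $J=(-\frac12,\frac12)$, and delete the first coordinate. Step 2 only needs $N$ nonzero derivatives, of any positive orders, so the proof is unchanged. ∎

### 5.2 Lower bounding the mutual information

Consider an aligned problem. Then $X=\hat A$ and $Y=\Theta$ are independent, identically distributed unit vectors. Let $S=1-\langle X,Y\rangle$, so that $\Delta=\mathbb E\psi(S)$. The symmetry of $S$ in $X$ and $Y$ lets us replace a conditional variance by an unconditional one.

**Lemma 11.** *In an aligned problem, $\mathrm I\ge\mathbb V[\psi(S)]$.*

*Proof.* Let $r(x)=\mathbb E[\psi(S)\mid X=x]$ and $\sigma^2=\mathbb E[(\psi(S)-r(X))^2]$. By (1), $\mathrm I\ge2\sigma^2$. By symmetry, $r(Y)-\Delta=\mathbb E[\psi(S)-r(X)\mid Y]$, so Jensen's inequality gives $\mathbb V[r(Y)]\le\sigma^2$. Therefore $\mathbb V[\psi(S)]=\sigma^2+\mathbb V[r(X)]\le2\sigma^2$. ∎

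Next we show that $S$ cannot concentrate. The first bound combines sampling with the usual rank estimate for perturbed identity matrices (see Alon, 2009).

**Lemma 12.** *For every $s>0$, the variable $\xi=\min\{1,|S/s-1|\}$ satisfies $\mathbb E\xi^2\ge1/(16d)$. Moreover, $\mathbb E(1-S)_+\ge1/(2d)$.*

*Proof.* Draw $n=4(d+1)$ independent copies $X_i$ of $X$, and let $M_{ij}=1-(1-\langle X_i,X_j\rangle)/s$. This matrix has unit diagonal and rank at most $d+1$. Call $i$ *good* if $\sum_{j\ne i}\min\{1,M_{ij}^2\}<1$. For a good index no term is truncated, so $\sum_{j\neq i}M_{ij}^2<1$.

Suppose $\mathbb E\xi^2<1/(2n)$. By Markov's inequality each index is good with probability greater than $1/2$, so some realization has $\ell>n/2$ good indices. Their principal submatrix has trace $\ell$ and squared Frobenius norm at most $2\ell$. By (2) its rank is at least $\ell/2>d+1$, a contradiction. Hence $\mathbb E\xi^2\ge1/(2n)\ge1/(16d)$.

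For the second claim, let $t=\langle X,Y\rangle$. Then $\mathbb Et=\|\mathbb EX\|^2\ge0$ and $\mathbb Et^2=\|\mathbb EXX^\top\|_F^2\ge1/d$. So $\mathbb Et_+\ge\frac12\mathbb E|t|\ge\frac12\mathbb Et^2\ge1/(2d)$. ∎

### 5.3 Bounding the squared regret by the variance

We may assume $\Delta>0$. Choose $s\in(0,2]$ with $\psi(s)=\Delta$, and let $\xi$ be as in Lemma 12. Lemma 11 gives
$$\Gamma_1\le\frac{\psi(s)^2}{\mathbb E[(\psi(S)-\psi(s))^2]}.\tag{4}$$

**Lemma 13.** *If $f$ is symmetric and $\psi(s)\le\frac32\psi(1)$, then $|\psi(S)-\psi(s)|\ge\frac13\psi(s)\,m(\xi/4)$ for every $S\in[0,2]$.*

*Proof.* We first prove the inequality without the factor $\frac13$ when $s\le1$.

- If $S\le s$, then $\psi(s)-\psi(S)\ge\psi(s)m(\xi)$ by definition.
- If $s<S\le1$, then $\psi(S)-\psi(s)\ge\psi(S)m(1-s/S)$, and $1-s/S\ge\xi/2$.
- If $S>1$, put $h(t)=f(t)-f(0)$. For $t\in[0,1]$ we have $h(t)=\psi(1)-\psi(1-t)\ge\psi(1)m(t)$. Since $h$ is odd,
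$$\psi(S)-\psi(s)=h(1-s)+h(S-1)\ge\psi(1)\,m\big(\tfrac{S-s}2\big).$$
Finally, $S-s\ge1-s/S\ge\xi/2$.

Now let $s>1$ and $s'=2-s$. Symmetry gives $\psi(2-x)=2\psi(1)-\psi(x)$, so $\psi(s')\ge\frac12\psi(1)\ge\frac13\psi(s)$. In particular $0<s'<1$. Apply the first part to the pair $(2-S,s')$. The difference of $\psi$-values keeps its absolute value, and the new deviation $\min\{1,|S-s|/s'\}$ is at least $\xi$. ∎

*Proof of Theorem 5(a).* Suppose first that $\psi(s)>\frac32\psi(1)$. On the event $\{S\le1\}$ we have $\psi(s)-\psi(S)\ge\psi(s)/3$. This event has probability at least $1/(2d)$ by Lemma 12. So (4) gives $\Gamma_1\le18d$, which is less than the claimed bound.

Otherwise Lemma 13 applies, and $\Gamma_1\le9/\mathbb E[m(\xi/4)^2]$. Let $w=1/(32\sqrt d)$. Since $1-jw\le(1-w)^j$, iterating Definition 4 gives
$$m(jw)\ge1-(1-m(w))^j\ge\tfrac12\min\{1,j\,m(w)\}$$
for positive integers $j\le1/w$. Taking $j=\lfloor x/w\rfloor$ yields
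$$m(x)\ge\frac x4\min\Big\{1,\frac{m(w)}w\Big\}\qquad\text{for }w\le x\le1.$$
By Lemma 12, $\mathbb E(\xi/4)^2\ge4w^2$. The event $\{\xi/4<w\}$ contributes at most $w^2$ to this expectation. Hence
$$\mathbb E[m(\xi/4)^2]\ge\frac3{16}\min\{w,m(w)\}^2=\frac3{16\,\Lambda(1024d)},$$
and the claim follows. ∎

*Proof of Theorem 5(b).* Let $w=1/(8d)$. By (4), it suffices to find an event of probability at least $1/(32d)$ on which $|\psi(S)-\psi(s)|\ge m(w)\psi(s)$.

If $s\ge1-w$, take $\{S\le1-2w\}$. By Lemma 12 its probability is at least $1/(2d)-2w=1/(4d)$. On this event,
$$\psi(S)\le\psi((1-w)^2)\le(1-m(w))\psi(1-w)\le(1-m(w))\psi(s).$$

If $s<1-w$, take $\{\xi\ge2w\}$. Its probability is at least $1/(16d)-4w^2\ge1/(32d)$. On this event either $S\le(1-w)s$ or $S\ge s/(1-w)$. Apply Definition 4 at $s$ in the first case, and at $s/(1-w)\le1$ in the second. ∎

## 6 Conclusion and Future Work

With binary rewards, polynomial links are the only links whose information ratio is bounded in terms of the dimension on all action spaces. On aligned problems, polynomial growth of the ratio is equivalent to a polynomial lower bound on the growth modulus. The two properties of the logistic function that give a linear bound there are its symmetry and its concavity on the positive half-line.

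Theorem 1 does not say that TS has large regret when the parameter is fixed. If $f'$ is bounded above and away from zero, the lifted ratio still gives polynomial regret bounds. Theorem 3 shows that no analysis can extend such bounds to a parameter that varies, even within the set where one action is optimal.

Three questions remain open. We do not know whether the exact constant $d/2$ is valid for aligned logistic bandits. For asymmetric links, Remark 8 suggests that the exact order depends on spherical codes with a one-sided constraint on inner products. Finally, non-binary rewards reveal more about a mixture than its mean, and the analogue of Theorem 1 needs a separate argument.

## Appendix

Appendix A collects auxiliary results, Appendix B proves Theorem 3, and Appendix C proves the lower bounds for aligned problems. Appendix D compares Corollary 2 with earlier statements.

## A Useful lemmata

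*Proof of Lemma 9.* Let $Z$ have a smooth density supported in $[-1,1]$. The function $f_r(x)=\mathbb Ef(x+rZ)$ is smooth on $J_r=\{x:[x-r,x+r]\subset J\}$. If $f_r^{(n)}$ vanished on $J_r$ for all small $r$, then $f$ would be a locally uniform limit of polynomials of degree less than $n$, and hence a polynomial on $J$.

So for some $r$, the derivative $f_r^{(n)}$ has no zero on some open subinterval of $J_r$. By Rolle's theorem the lower derivatives have finitely many zeros there. Choose a point $b$ avoiding them and set $B=b+rZ$. ∎

*Proof of Lemma 10.* There is $r>0$ such that $\max_K\langle e,\Phi_0-u\rangle\ge r$ for all unit vectors $e$. If $\|\Phi-\Phi_0\|_\infty<r$, no hyperplane separates $u$ from the compact convex set $\mathrm{conv}\,\Phi(K)$. ∎

**Lemma 14.** *For every integer $k\ge1$ and prime $q>k$, there are $q^k$ unit vectors in $\mathbb R^{2q}$ whose pairwise inner products have absolute value at most $(k-1)/\sqrt q$.*

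*Proof.* Take the vectors $q^{-1/2}(e^{2\pi iP(x)/q})_{x\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}$, where $P$ ranges over polynomials of degree at most $k$ with $P(0)=0$. Weil's (1948) bound states that $|\sum_xe^{2\pi iP(x)/q}|\le(\deg P-1)\sqrt q$ when $1\le\deg P<q$. Apply it to differences of these polynomials. ∎

**Lemma 15.** *Let $A^\star$ be uniform on $\{a_1,\dots,a_N\}$. Suppose that, given $A^\star=a_i$, action $a_j$ yields independent Bernoulli rewards with mean $\bar p+G_{ij}$, where $\bar p\in(0,1)$. Assume that for all $i,j$,*
$$G_{ii}=M\ge|G_{ij}|,\qquad\frac1N\sum_lG_{lj}^2\le\delta^2,\qquad0<\delta\le M/4.$$
*Then $\Delta\ge\frac34M$ and $\Gamma_1\ge\frac9{16}\bar p(1-\bar p)M^2/\delta^2$. Moreover, every policy has expected regret at least $TM/2$ for $T\le\bar p(1-\bar p)/(64\delta^2)$.*

*Proof.* We have $\Delta=M-N^{-2}\sum_{i,j}G_{ij}\ge M-\delta$. The bound on $\Gamma_1$ follows from (1) with $u\equiv\bar p$.

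Fix a policy and identify actions with their indices. Let $\mathbb P_i$ be the law of the history given $A^\star=a_i$, and let $\mathbb P_0$ be its law when all means equal $\bar p$. Then
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_{t\le T}(1+z_t),\qquad z_t=\frac{G_{i,A_t}(R_t-\bar p)}{\bar p(1-\bar p)}.$$
Under $\mathbb P_0$ the $z_t$ are martingale differences. With $V=\sum_tz_t^2$, the average of $\mathbb E_0V$ over $i$ is at most $T\delta^2/(\bar p(1-\bar p))\le1/64$. We also have
$$\Big(1-\prod_t(1+z_t)\Big)_+\le\Big(\sum_tz_t\Big)_-+4V.$$
This is trivial if $V>1/4$. Otherwise all $|z_t|\le1/2$, and it follows from $1-x\le-\log x$ and $\log(1+z)\ge z-z^2$.

Taking expectations gives $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\frac12\sqrt{\mathbb E_0V}+4\mathbb E_0V$, whose average over $i$ is at most $1/8$. The sum $\sum_tG_{i,A_t}$ lies in $[-TM,TM]$, and its $\mathbb P_0$-mean, averaged over $i$, is at most $T\delta$. So the regret is at least $TM-T\delta-2TM/8\ge TM/2$. ∎

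## B Problems with constant instant regret

*Proof of Theorem 3.* Choose an integer $n>\max\{2,2p+1\}$ and put $k=n(n-1)$. Take $B$ and $F$ from Lemma 9 with $J=(-1,1)$. Let $K$ be the set of polynomials $Q$ of degree at most $n$ with $Q(0)=0$ and coefficients in $[-\tau,\tau]$, where $\tau>0$ is small. For $\gamma\ge0$, define
$$P_{Q,\gamma}(\rho)=Q(\rho-\rho^2)+\gamma\rho.$$
This polynomial has degree at most $2n$, vanishes at $0$, and equals $\gamma$ at $1$. Let $\Phi_\gamma(Q)\in\mathbb R^{k-1}$ list the Taylor coefficients of orders $1,\dots,k-1$ of $F(P_{Q,\gamma}(\rho))$ at $\rho=0$.

**Step 1: the origin is interior to $\mathrm{conv}\,\Phi_0(K)$.** Let $H_j(Q)$ be the Taylor coefficient of $\sigma^j$ in $F(Q(\sigma))$. The substitution $\sigma=\rho-\rho^2$ acts on Taylor coefficients by an invertible triangular matrix. So if the claim fails, there is a nonzero vector $(c_j)$ with $\sum_{j=1}^{k-1}c_jH_j(Q)\ge0$ on $K$.

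Let $j$ be the least index with $c_j\ne0$. Replace $Q(\sigma)$ by $Q(\epsilon\sigma)$, divide by $\epsilon^j$, and let $\epsilon\downarrow0$. This gives $c_jH_j(Q)\ge0$ for every $Q$ of degree at most $n$ with $Q(0)=0$.

Since $j<n(n-1)$, some $\ell\in\{n-1,n\}$ does not divide $j$. Write $j=b\ell+r$ with $1\le r<\ell$ and $0\le b<n$. As $t\to0$,
$$H_j(\sigma^\ell+t\sigma^r)=\frac{F^{(b+1)}(0)}{b!}\,t+O(t^2).$$
This takes both signs, a contradiction.

**Step 2: a flat mixture.** By Lemma 10, for every small $\gamma>0$ there is a random $Q\in K$ with $\mathbb E\Phi_\gamma(Q)=0$. Fix such a $\gamma$, and take $Q$ independent of $B$. The function $G(\rho)=\mathbb EF(P_{Q,\gamma}(\rho))-F(0)$ satisfies
$$G(1)=M:=F(\gamma)-F(0)>0,\qquad|G(\rho)|\le C|\rho|^k\quad\text{on }[-1,1].$$

**Step 3: the embedding.** Write $P_{Q,\gamma}(\rho)=\sum_{l=1}^{2n}b_l\rho^l$. Choose $\sup|B|<\kappa<1$ and put $\zeta=\sqrt{(1-\kappa^2)/(2n)}$. For the vectors $e_1,\dots,e_N$ of Lemma 14, with $N=q^k$, define
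$$a_i=(\kappa,\ \zeta e_i,\ \dots,\ \zeta e_i^{\otimes2n}),\qquad\theta_i=\Big(\frac B\kappa,\ \frac{b_1}\zeta e_i,\ \dots,\ \frac{b_{2n}}\zeta e_i^{\otimes2n}\Big).$$
Let $\nu_{a_i}$ be the law of $\theta_i$. All these vectors lie in the unit ball if $\tau$ and $\gamma$ were chosen small enough, independently of $q$. Moreover,
$$\langle a_j,\theta_i\rangle=B+P_{Q,\gamma}(\langle e_i,e_j\rangle).$$
This equals $B+\gamma$ for $j=i$ and $B+O(q^{-1/2})$ otherwise. So for large $q$, the action $a_i$ is uniquely optimal throughout the support of $\nu_{a_i}$.

The mean rewards are $F(0)+G(\langle e_i,e_j\rangle)$. For large $q$, Lemma 15 applies with $\bar p=F(0)$ and $\delta^2=O(q^{-k})$. Its first two conclusions concern a single step, so they also hold when the parameter is fixed.

The dimension used is at most $(2n+1)(2q)^{2n}$. By Bertrand's postulate we can fit the construction in $\mathbb R^d$ with $q$ of order $d^{1/(2n)}$. Then $\delta^2=O(d^{-(n-1)/2})=o(d^{-p})$, and both claims follow with $\varepsilon=M/2$. ∎

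## C Lower bounds for aligned problems

*Proof of Theorem 5(c).* Let $w=d^{-1/2}$ and $\Lambda_k=\min\{\Lambda(d),d^k\}\ge d$. We construct a finite set $\mathcal A=\mathcal O$ satisfying Lemma 15 with $\delta^2=5M^2/\Lambda_k$ and $\bar p(1-\bar p)\ge v$. Since $d\ge80$, we have $\delta\le M/4$. The lemma then gives $\Gamma_1\ge9v\Lambda_k/80\ge v\Lambda_k/9$.

If $m(w)\ge w$, then $\Lambda_k=d$. Take $d$ orthonormal vectors, with $\bar p=f(0)$ and $M=\psi(1)$. All off-diagonal $G_{ij}$ vanish, so the hypotheses hold.

Otherwise $m(w)\le\Lambda_k^{-1/2}$, and some $s\in(0,1]$ satisfies
$$\psi(s)-\psi((1-w)s)\le2\psi(s)\Lambda_k^{-1/2}.$$
Choose a prime $q\in[4k^2d,8k^2d]$. The vectors $e_i$ of Lemma 14 have pairwise inner products at most $w/2$ in absolute value. With $\sigma=s/(1+w/2)$, set
$$a_i=(\sqrt{1-\sigma},\ \sqrt\sigma\,e_i).$$
These are unit vectors in dimension $2q+1\le17k^2d$, and $1-\langle a_i,a_j\rangle\in[(1-w)s,s]$ for $i\ne j$.

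Take $\bar p=f(1-s)$ and $M=\psi(s)$. Then $0\le G_{ij}\le2M\Lambda_k^{-1/2}$ off the diagonal. Hence $N^{-1}\sum_iG_{ij}^2\le M^2(q^{-k}+4/\Lambda_k)\le\delta^2$. ∎

*Proof of the converse in Corollary 7.* On the same problem take $T=\lfloor v\Lambda_k/(320M^2)\rfloor$. Since $M\le1$, we have $T\ge1$, and so $TM^2\ge v\Lambda_k/640$. Lemma 15 gives regret at least $TM/2\ge\sqrt{v\Lambda_kT}/51$. ∎

*Proof of Remark 8.* On $[0,1]$ we have $\psi(s)=s/4$, so $m(w)=w$ and $\Lambda(d)=d$.

For every prime power $q$ there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)\le q^3$ whose pairwise inner products are $-1/q$ or $1/q^2$. These are the isotropic subspace codes (Cohn and Kumar, 2007, Table 1). Take such a code as $\mathcal A=\mathcal O$, with $\bar p=1/2$ and $M=1/4$. Every off-diagonal entry is $G_{ij}=\pm M/q^2$.

For $q\ge3$, Lemma 15 applies with $\delta^2=2M^2/q^4$ and gives $\Gamma^{\rm al}(q^3)\ge9q^4/128$. Bertrand's postulate completes the proof. ∎

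## D Regarding earlier bounds

**The compressed ratio.** Dong and Van Roy (2018, Proposition 2) partition a finite parameter space into cells of small distortion. They draw a representative $\tilde\Theta^\star$ from the cell of $\Theta$, independently of $\Theta$ given that cell. The compressed ratio measures regret against the optimal action of $\tilde\Theta^\star$, and information about $\tilde\Theta^\star$, when the agent plays the optimal action of an independent copy.

In our examples, group the parameters by their optimal action. This partition has zero distortion. The representative determines $A^\star$ and is independent of $\Theta$ given $A^\star$. So the compressed regret equals $\Delta$ and the compressed information equals $\mathrm I$, as used in Corollary 2.

**A stated bound on the compressed ratio.** Appendix E of Gouverneur et al. (2024) bounds the compressed ratio by $d(1+e^\beta)^4/(32e^{2\beta})$. Corollary 2 shows that this statement is false. Its proof applies the pointwise inequality $|\phi_\beta(x)-\phi_\beta(y)|\ge(\min\phi_\beta')|x-y|$ to a difference of conditional expectations. The inequality does not survive averaging, because two laws can have different means and the same expectation of $\phi_\beta$.

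**Duplicating actions.** Making $\theta\mapsto A^\star$ one-to-one by duplicating actions leaves the regret unchanged, but it replaces information about $A^\star$ by information about $\Theta$. For fixed $\beta$ the resulting lifted ratio is $O(d)$ (Dong et al., 2019, Proposition 17). By Corollary 2, the original ratio can exceed it by an arbitrarily large factor. On aligned problems the two ratios coincide.
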